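# Optimal On-line Learning for Anonymous Ensemble Teachers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a student perceptron can learn a true teacher from $K$ ensemble teachers of unequal quality when it is not told which teacher gave each answer. For large $K$, with $\tau KN$ examples in dimension $N\gg K$, we obtain the optimal generalization error exactly at every $\tau$. One perceptron attains it by an explicit on-line rule, and no batch procedure does better. As $\tau$ grows, the student becomes as good as an observer who knows the weight vector and quality of every teacher, although no individual teacher can be identified from the examples. To achieve this, the rule must sometimes move against the answer it receives. When the qualities are spread over an interval, the excess error decays as $\tau^{-\gamma+o(1)}$. The exponent equals one as long as the worst teacher's error is at most $1/4$. Beyond that point it is smaller than one and is given by a ratio of elliptic integrals.

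**Keywords:** on-line learning, ensemble teachers, generalization error, optimal learning rule, harmonic measure

## 1. Introduction

A student that learns from examples is limited both by its learning rule and by the examples themselves. An on-line student sees each example once and keeps only its weights. A batch student may store all the examples and process them in any way. When an on-line rule matches the best batch procedure, its learning curve measures the information that the examples contain.

Miyoshi and Okada [1] introduced a model in which the examples come from imperfect ensemble teachers scattered around a true teacher. Utsumi, Miyoshi and Okada [2] treated its nonlinear version. They solved Hebbian learning and found that perceptron learning passes through a transient minimum of the error. Hirama and Hukushima [3] allowed the teachers to move. In these studies the rule is given in advance, and the results are evaluated for teachers of equal quality.

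A person who learns from unsigned advice faces a further difficulty. Some advisers deserve more weight than others, but nothing shows who wrote what. Reference [2] notes that its equations are the same whether the teachers answer in turn or randomly. In the first case, however, a student could identify the speaker by counting. In the second it cannot. We therefore ask: can a student give unequal teachers their proper weights without knowing who is speaking, and how many examples does this take?

Optimal on-line rules are known for a single teacher, including one whose noise is drawn afresh for each example [4–6]. Bayes-optimal errors have been obtained for generalized linear models [7] and committee machines [8]. The latter have a phase in which the hidden units cannot be told apart. Methods for learning from crowds estimate reliabilities from answers attributed to their authors [9,10]. Work on mixtures of linear classifiers aims at the components, their span or the mixture distribution [11,12]. Work on estimating a common mean under unknown variances observes each source directly [13,14]. To our knowledge, none of these answers our question. Here each teacher's deviation is fixed, so more examples do not average it away, and it is seen only through pooled binary answers.

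In this paper we show that an update depending on the student's own internal potential gives each teacher an effective weight, which is a Laplace transform of the rule. Optimizing the rule is then a regularized inversion of that transform. We prove that the resulting learning curve is optimal among all procedures. It converges to the error of a fully informed observer, and we find the exponent of convergence, which has a transition at teacher error $1/4$.

## 2. Model

We consider a true teacher $\boldsymbol A$, ensemble teachers $\boldsymbol B_1,\dots,\boldsymbol B_K$ and a student $\boldsymbol J$, all perceptrons in $\mathbb R^N$. The components of $\boldsymbol A,\boldsymbol\xi_1,\dots,\boldsymbol\xi_K$ are independent $\mathcal N(0,1/N)$ variables, and

$$\boldsymbol B_k=\beta_k\boldsymbol A+\boldsymbol\xi_k. \tag{1}$$

The qualities $\beta_k$ are drawn independently from a distribution $\mu$. The smallest and largest points of its support satisfy $0<\beta_-\le\beta_+<\infty$. We write $\langle\cdot\rangle$ for the mean over $\beta\sim\mu$.

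For large $N$, teacher $k$ has direction cosine $R_{Bk}=\beta_k/\sqrt{1+\beta_k^2}$ with $\boldsymbol A$, and its generalization error is $\pi^{-1}\cot^{-1}\beta_k$. Different teachers have direction cosine $q_{kk'}=R_{Bk}R_{Bk'}$. These are the overlaps of the independently generated teachers of ref. [2], with unequal qualities allowed. We use Gaussian deviations in place of the sign flips used there.

The components of each input $\boldsymbol x^m$ are independent $\mathcal N(0,1)$ variables. For each input, a teacher $k$ is chosen uniformly and independently. It answers

$$S^m=\Theta(\boldsymbol B_k\cdot\boldsymbol x^m)\in\{0,1\},$$

where $\Theta$ is the step function. The student receives $(\boldsymbol x^m,S^m)$ but not $k$.

The number of examples is $n=\lceil\tau KN\rceil$. Unless stated otherwise, limits are taken as

$$K\to\infty,\qquad N/K\to\infty,\qquad \tau>0\text{ fixed}. \tag{2}$$

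As usual in the theory of optimal learning, the rule may depend on $\mu$ and $\tau$.

Below, $U$ is a standard Gaussian variable with density $\phi$ and distribution function $\Phi$. The letter $C$ denotes constants independent of $K$ and $N$.

## 3. Theory

### 3.1 Generalization error

The student disagrees with the true teacher with probability $\epsilon_g=\pi^{-1}\cos^{-1}R_J$, where $R_J$ is the direction cosine between $\boldsymbol J$ and $\boldsymbol A$. We say that a student has *precision* $\lambda$ if

$$\pi^2K\epsilon_g^2\to1/\lambda\quad\text{in probability}.$$

Consider an informed observer who knows every $\boldsymbol B_k$ and $\beta_k$. For this observer, $\boldsymbol A$ is isotropic Gaussian, with mean proportional to $\sum_k\beta_k\boldsymbol B_k$ and total variance $(1+\sum_k\beta_k^2)^{-1}$. The proper weight of $\boldsymbol B_k$ is therefore $\beta_k$, and the observer's precision is $\langle\beta^2\rangle$.

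### 3.2 Effective weights of ensemble teachers

Define

$$p(u)=\langle\Phi(\beta u)\rangle,\qquad v(u)=p(u)(1-p(u)).$$

Since $v(u)\ge p(-|u|)/2$ and $\phi(s)\le C(1+|s|)\Phi(-|s|)$, we have

$$\langle\phi(\beta u)\rangle\le C(1+|u|)\,v(u). \tag{3}$$

For a function $g$, called the gain, put

$$(Tg)(\beta)=\mathbb E[g(U)\phi(\beta U)],\qquad \|g\|^2=\mathbb E[g(U)^2v(U)].$$

We shall see that $Tg$ is the weight given to a teacher of quality $\beta$, and that $\|g\|^2$ is the noise of the updates. Define

$$D(\tau)=\min_g\left\{\langle(\beta-Tg)^2\rangle+\frac{\|g\|^2}{\tau}\right\},\qquad \Lambda(\tau)=\langle\beta^2\rangle-D(\tau). \tag{4}$$

For every $b>\beta_-$, the function $v(u)$ is at least a positive multiple of $\Phi(-b|u|)$. Taking $b^2<1+2\beta_-^2$ shows that $\mathbb E[\phi(\beta U)^2/v(U)]$ is bounded for $\beta\ge\beta_-$. Hence $|Tg|\le C\|g\|$ on the support of $\mu$.

The adjoint of $T$ is $(T^*h)(u)=\langle h(\beta)\phi(\beta u)\rangle/v(u)$. Thus $M=TT^*$ is the positive operator on $L^2(\mu)$ with kernel

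$$M(\beta,\beta')=\mathbb E\left[\frac{\phi(\beta U)\phi(\beta'U)}{v(U)}\right].$$

The stationarity condition in eq. (4) is $g=\tau T^*(\beta-Tg)$. Its solution $g_*$ is given by

$$h=(1+\tau M)^{-1}\beta,\qquad H(u)=\langle h(\beta)\phi(\beta u)\rangle,\qquad g_*=\tau H/v. \tag{5}$$

Writing $w_*=Tg_*=\beta-h$, we obtain

$$D=\langle\beta h\rangle,\qquad \Lambda=\langle\beta w_*\rangle=\langle w_*^2\rangle+\frac{\|g_*\|^2}{\tau}=\langle w_*^2\rangle+\tau\,\mathbb E\left[\frac{H(U)^2}{v(U)}\right]. \tag{6}$$

The functions $w_*$ and $h$ are bounded, so eq. (3) gives $|g_*(u)|\le C(1+|u|)$. Also $D>0$ because $h\ne0$, and $\Lambda>0$ because $T^*\beta\ne0$.

### 3.3 On-line learning

Let $g$ be any measurable gain with $|g(u)|\le C(1+|u|)$. Put $w=Tg$, and assume that $c=\langle\beta w\rangle>0$.

The student starts at $\boldsymbol J^0=0$ and uses Hebbian learning for the first $n_0=\lceil K^{3/4}N\rceil=o(n)$ steps:

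$$\boldsymbol J^{m+1}=\boldsymbol J^m+\eta(2S^m-1)\boldsymbol x^m,\qquad \eta=c\sqrt{\pi/2}\big/\langle R_B\rangle.$$

Afterwards, with $\boldsymbol e^m=\boldsymbol J^m/|\boldsymbol J^m|$ and $u^m=\boldsymbol e^m\cdot\boldsymbol x^m$, it uses

$$\boldsymbol J^{m+1}=\boldsymbol J^m+f^m\boldsymbol x^m+c\,\boldsymbol e^m,\qquad f^m=\bigl(S^m-p(u^m)\bigr)g(u^m). \tag{7}$$

The term $c\,\boldsymbol e^m$ only rescales the weights. Dividing $\boldsymbol J^m$ by $\prod_{n_0\le j<m}(1+c/|\boldsymbol J^j|)$ turns eq. (7) into an update along $\boldsymbol x^m$, as in ref. [2], with a decreasing learning rate.

We now compute the error of this student. Let $\boldsymbol a=\boldsymbol A/|\boldsymbol A|$ and $r=K^{-1/3}$. Let $\Pi_{\boldsymbol e}$ be the projection orthogonal to a unit vector $\boldsymbol e$, and put $\tilde{\boldsymbol\xi}_k=\Pi_{\boldsymbol a}\boldsymbol B_k$. With probability tending to one:

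1. $|\boldsymbol a\cdot\boldsymbol B_k-\beta_k|\le r$ and $\bigl||\tilde{\boldsymbol\xi}_k|-1\bigr|\le r$ for every $k$.
2. The empirical distribution of the $\beta_k$ is within Wasserstein distance $r$ of $\mu$.
3. $|\sum_kt_k\tilde{\boldsymbol\xi}_k|^2=(1+o(1))\sum_kt_k^2$, uniformly in $(t_k)$.

The first property follows from Gaussian tail bounds. The second holds because the expected distance is $O(K^{-1/2})$. The third holds because the sample covariance of isotropic sub-Gaussian vectors tends to the identity in operator norm when their number greatly exceeds their dimension [15, Theorem 4.6.1]. We condition on teachers with these properties.

*Mean update.* Suppose that $|\boldsymbol e-\boldsymbol a|\le r$, and put

$$\beta_k(\boldsymbol e)=\frac{\boldsymbol e\cdot\boldsymbol B_k}{|\Pi_{\boldsymbol e}\boldsymbol B_k|}=\beta_k+O(r).$$

Given $u$, teacher $k$ answers 1 with probability $\Phi(\beta_k(\boldsymbol e)u)$. The resulting averages over $u$ are Lipschitz in the quality, so property 2 gives

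$$\mathbb E[fu]=O(r),\qquad \mathbb E[f^2]=\|g\|^2+O(r).$$

Integrating over the part of $\boldsymbol x$ orthogonal to $\boldsymbol e$ gives the exact formula

$$\mathbb E[f\,\Pi_{\boldsymbol e}\boldsymbol x]=\frac1K\sum_kw(\beta_k(\boldsymbol e))\frac{\Pi_{\boldsymbol e}\boldsymbol B_k}{|\Pi_{\boldsymbol e}\boldsymbol B_k|}. \tag{8}$$

Each teacher thus acquires its own weight, although the rule never refers to $k$.

Put $\bar{\boldsymbol\xi}=K^{-1}\sum_kw(\beta_k)\tilde{\boldsymbol\xi}_k$, so that $K|\bar{\boldsymbol\xi}|^2\to\langle w^2\rangle$. By properties 1–3, eq. (8) equals

$$\Pi_{\boldsymbol e}\bigl[(c+O(r))\boldsymbol a+\bar{\boldsymbol\xi}+O(rK^{-1/2})\bigr].$$

We have $\Pi_{\boldsymbol e}\boldsymbol a=\boldsymbol a-\boldsymbol e+O(r^2)$ and $\Pi_{\boldsymbol e}\bar{\boldsymbol\xi}=\bar{\boldsymbol\xi}+O(rK^{-1/2})$. The mean increment in eq. (7) is therefore

$$\mathbb E[f\boldsymbol x]+c\,\boldsymbol e=(c+O(r))\boldsymbol a+\bar{\boldsymbol\xi}+O(r^2). \tag{9}$$

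In the Hebbian stage, the mean increment is

$$\eta\sqrt{2/\pi}\,\frac1K\sum_k\frac{\boldsymbol B_k}{|\boldsymbol B_k|}=(c+O(r))\boldsymbol a+O(K^{-1/2}).$$

*Fluctuations.* Let $m_*$ be the first $m\ge n_0$ with $|\boldsymbol e^m-\boldsymbol a|>r$. For $m<m_*$, let $\boldsymbol d^m$ be the increment of $\boldsymbol J$ minus its conditional mean. Put $\boldsymbol d^m=0$ afterwards, and let $\boldsymbol W^m=\sum_{j<m}\boldsymbol d^j$.

Conditionally on the past, the growth bound on $g$ gives

$$\mathbb E(\boldsymbol z\cdot\boldsymbol d^m)^2\le C|\boldsymbol z|^2\quad\text{for all }\boldsymbol z,\qquad \mathbb E|\boldsymbol d^m|^4\le CN^2. \tag{10}$$

Since $|\boldsymbol x|^2$ has mean $N$ and variance $2N$, we also have $\mathbb E|\Pi_{\boldsymbol a}\boldsymbol d^m|^2=N(\|g\|^2+o(1))$ for $n_0\le m<m_*$.

Doob's inequality on the blocks $2^in_0\le m<2^{i+1}n_0$ yields

$$\mathbb E\max_{n_0\le m\le n}\frac{|\boldsymbol W^m|^2}{m^2}\le\frac{CN}{n_0}=o(r^2).$$

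Hence, with probability tending to one, $\boldsymbol J^m/m=(c+O(r))\boldsymbol a+o(r)$ for all $n_0\le m\le\min(m_*,n)$. This gives $|\boldsymbol e^m-\boldsymbol a|=o(r)$ and forces $m_*>n$. Summing the increments and using $r^2=o(K^{-1/2})$, we obtain

$$\frac{\boldsymbol a\cdot\boldsymbol J^n}{n}\to c,\qquad \frac{\Pi_{\boldsymbol a}\boldsymbol J^n}{n}=\bar{\boldsymbol\xi}+\frac{\Pi_{\boldsymbol a}\boldsymbol W^n}{n}+o(K^{-1/2}).$$

By eq. (10), $|\Pi_{\boldsymbol a}\boldsymbol W^n|^2$ differs from the sum of the conditional means of $|\Pi_{\boldsymbol a}\boldsymbol d^m|^2$ by a martingale of variance $O(n^2N+nN^2)=o(n^2N^2)$. Thus $K|\Pi_{\boldsymbol a}\boldsymbol W^n|^2/n^2\to\|g\|^2/\tau$ in probability. The cross term $K\bar{\boldsymbol\xi}\cdot\boldsymbol W^n/n$ has second moment $O(K/n)$ and vanishes.

Since $\tan(\pi\epsilon_g)=|\Pi_{\boldsymbol a}\boldsymbol J^n|/(\boldsymbol a\cdot\boldsymbol J^n)$, we have proved the following.

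**Theorem 1.** *The student (7) has precision*

$$\Lambda_g(\tau)=\frac{\langle\beta w\rangle^2}{\langle w^2\rangle+\|g\|^2/\tau}. \tag{11}$$

*In particular, by eq. (6), the gain $g_*$ has precision $\Lambda(\tau)$.*

Only properties 1–3 of the teachers were used. The theorem therefore also covers the sign-flip teachers of ref. [2], suitably normalized, when their flips are independent and $N\to\infty$ is taken first.

### 3.4 Batch learning

Now let $\boldsymbol J$ be any function of the examples, the qualities $\beta_k$ and independent randomness. We show that its precision cannot exceed $\Lambda$.

Following Stein's idea of a least favorable subproblem [16], we reveal all but one combination of the teachers. The remaining likelihood is discontinuous, so we compare it with a smooth one.

The lengths of the inputs are independent of their directions, the teachers and the answers. We may therefore normalize $|\boldsymbol x^m|=\sqrt N$.

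*Revealed information.* Put $w_k=w_*(\beta_k)$ and $h_k=h(\beta_k)$. We reveal all $\beta_k$ and all the vectors

$$\boldsymbol B'_k=\boldsymbol B_k-h_k\boldsymbol A=w_k\boldsymbol A+\boldsymbol\xi_k.$$

Given these, $\boldsymbol A$ is Gaussian with mean $\boldsymbol A_0$ and variance $\sigma^2/N$ per component, where

$$\sigma^{-2}=1+\sum_kw_k^2,\qquad \boldsymbol A_0=\sigma^2\sum_kw_k\boldsymbol B'_k.$$

We have $K\sigma^2\to1/\langle w_*^2\rangle$. Every moment of $K\sigma^2$ is bounded, by Hoeffding's inequality and $\sigma\le1$.

For one input, put $y=\boldsymbol A\cdot\boldsymbol x$, $y_0=\boldsymbol A_0\cdot\boldsymbol x$, $\Delta=y-y_0$ and $z_k=\boldsymbol\xi_k\cdot\boldsymbol x$. The variables $y,z_1,\dots,z_K$ are independent standard Gaussians, independent of the qualities. Every moment of $\sqrt K\Delta$ is bounded.

Given the teachers and the input, the answer is 1 with probability

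$$\rho=\frac1K\sum_k\Theta(z_k+\beta_ky).$$

From the input and the revealed information one can compute

$$\rho_0=\frac1K\sum_k\Theta(\boldsymbol B'_k\cdot\boldsymbol x+h_ky_0)=\frac1K\sum_k\Theta(z_k+\beta_ky-h_k\Delta).$$

The functions $(z,\beta)\mapsto\Theta(z+s\beta+th(\beta))$, with $s,t\in\mathbb R$, form a Vapnik–Chervonenkis class. The empirical process of such a class is asymptotically equicontinuous: over pairs of functions at $L^2$ distance $o(1)$, the centered empirical means differ uniformly by $o_P(K^{-1/2})$ [17, §§2.1.2, 2.5, 2.6]. Changing $t$ by $\Delta$ moves a function by $O(|\Delta|^{1/2})$ in $L^2$. Consequently,

$$\begin{aligned}\rho-\rho_0&=\langle\Phi(\beta y)-\Phi(\beta y-h\Delta)\rangle+o_P(K^{-1/2})\\&=H(y)\Delta+o_P(K^{-1/2}).\end{aligned} \tag{12}$$

Given $y$, the count $K\rho$ is binomial with success probability $p(y)$. Together with eq. (12), this shows that $\sqrt K(\rho_0-p(y_0))$ is tight.

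*A smooth model.* Fix $L$. Call an input good if $|y_0|\le L$ and $|\rho_0-p(y_0)|\le L/\sqrt K$. With $\ell(s)=\log(s/(1-s))$, define $\tilde\rho$ by

$$\ell(\tilde\rho)=\begin{cases}\ell(\rho_0)+\dfrac{H(y_0)}{v(y_0)}\Delta,&\text{for a good input},\\[6pt]\ell(p(y_0)),&\text{otherwise}.\end{cases} \tag{13}$$

For large $K$, the value of $\rho_0$ at a good input lies in a fixed compact subset of $(0,1)$, so this is well defined.

Let $\mathrm{kl}$ denote the divergence between Bernoulli distributions. It satisfies

$$\begin{aligned}\mathrm{kl}(\rho,s')&=\mathrm{kl}(\rho,s)+\mathrm{kl}(s,s')+(\rho-s)(\ell(s)-\ell(s'))\\&\le2\,\mathrm{kl}(\rho,s)+\tfrac14(\ell(s)-\ell(s'))^2.\end{aligned} \tag{14}$$

Here we used $\mathrm{kl}(s,s')\le(\ell(s)-\ell(s'))^2/8$ and Pinsker's inequality.

Apply eq. (14) with $s=p(y)$ and $s'=\tilde\rho$. Chernoff's bound gives $\mathbb P(K\,\mathrm{kl}(\rho,p(y))>t)\le2e^{-t}$, and eq. (3) gives

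$$|\ell(p(y))-\ell(p(y_0))|\le C(1+|y|+|\Delta|)|\Delta|.$$

On bad inputs, $K\,\mathrm{kl}(\rho,\tilde\rho)$ therefore has second moment bounded independently of $K$ and $L$.

On good inputs, $|\ell(\tilde\rho)-\ell(p(y_0))|\le C_L(K^{-1/2}+|\Delta|)$, so the second moment is at most $C_L$. Moreover, expanding eq. (13) and using eq. (12) shows that $\tilde\rho-\rho=o_P(K^{-1/2})$ there. The contribution of good inputs to $K\,\mathrm{kl}(\rho,\tilde\rho)$ thus tends to zero in probability, and hence in mean. It follows that

$$\limsup K\,\mathbb E\,\mathrm{kl}(\rho,\tilde\rho)\le C\limsup\mathbb P(\text{bad})^{1/2}=:\varepsilon_L.$$

By tightness, $\varepsilon_L\to0$ as $L\to\infty$.

Let $\tilde{\mathbb P}$ be the joint law with the same teachers and inputs as $\mathbb P$, but with answers drawn independently with probabilities $\tilde\rho^m$. Then

$$\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})=n\,\mathbb E\,\mathrm{kl}(\rho,\tilde\rho)\le N(\tau\varepsilon_L+o(1)). \tag{15}$$

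*The smooth posterior.* Under $\tilde{\mathbb P}$, condition on the revealed information and the examples. The density of $\boldsymbol A$ is then proportional to $e^{-V}$, where $V$ has Laplacian

$$\nabla^2V=\frac{N^2}{\sigma^2}+N\sum_{m\text{ good}}\frac{H(y_0^m)^2}{v(y_0^m)^2}\,\tilde\rho^m(1-\tilde\rho^m).$$

For a good input,

$$\tilde\rho^m(1-\tilde\rho^m)\le v(y_0^m)+C_L\bigl(K^{-1/2}+|(\boldsymbol A-\boldsymbol A_0)\cdot\boldsymbol x^m|\bigr).$$

With probability tending to one, the sample covariance of the inputs has norm at most 4. In that case $n^{-1}\sum_m|(\boldsymbol A-\boldsymbol A_0)\cdot\boldsymbol x^m|\le2|\boldsymbol A-\boldsymbol A_0|$ for every $\boldsymbol A$.

The function $H^2/v$ is bounded and continuous by eq. (3), and $|\boldsymbol A_0|\to1$. Its average over the $y_0^m$ therefore tends to $\mathbb E[H(U)^2/v(U)]$.

Fix $0<\delta<1$ and put $\lambda=(1+\delta)K\Lambda$. By these estimates and eq. (6), the event

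$$\mathcal G=\{\nabla^2V\le N^2\lambda\text{ throughout the ball of radius }2K^{-1/4}\text{ about }\boldsymbol A_0\}$$

has probability tending to one. It depends only on the inputs and the revealed information.

Let $\hat{\boldsymbol A}=\boldsymbol J/|\boldsymbol J|$. Suppose that $\mathcal G$ holds and that $|\hat{\boldsymbol A}-\boldsymbol A_0|\le K^{-1/4}$. Then

$$\exp\left(-V(\boldsymbol A)+\tfrac12N\lambda|\boldsymbol A-\hat{\boldsymbol A}|^2\right)$$

is subharmonic for $|\boldsymbol A-\hat{\boldsymbol A}|\le2/\sqrt\lambda$. Its spherical means about $\hat{\boldsymbol A}$ are therefore nondecreasing in the radius. Comparing an inner ball with the surrounding shell, we find that the posterior mass of $\lambda|\boldsymbol A-\hat{\boldsymbol A}|^2\le1-\delta^2$ is at most

$$\frac{\Pr(\chi_N^2\le(1-\delta^2)N)}{\Pr((1-\delta^2)N\le\chi_N^2\le4N)}\le2e^{-\delta^4N/4} \tag{16}$$

for large $N$.

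*Return to the true model.* Let $\mathcal E$ be the event that $\mathcal G$ holds, $|\hat{\boldsymbol A}-\boldsymbol A_0|\le K^{-1/4}$, and $K\Lambda|\hat{\boldsymbol A}-\boldsymbol A|^2\le1-\delta$. The data-processing inequality and eqs. (15) and (16) give

$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})+\log2}{\log(1/\tilde{\mathbb P}(\mathcal E))}\le\frac{4\tau\varepsilon_L}{\delta^4}+o(1).$$

Since $\mathbb P(\mathcal G)\to1$ and $|\boldsymbol A-\boldsymbol A_0|=O_P(K^{-1/2})$, dropping the first two conditions from $\mathcal E$ changes its probability by $o(1)$. We then let $L\to\infty$.

Finally, $|\hat{\boldsymbol A}-\boldsymbol A|\le\pi\epsilon_g+O_P(N^{-1/2})$, and $N^{-1/2}=o(K^{-1/2})$. As $\delta$ is arbitrary, we have proved the following.

**Theorem 2.** *For every learning procedure, with unrestricted memory and computation, and every $\delta>0$,*

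$$\mathbb P\left(\pi^2K\epsilon_g^2\le\frac{1-\delta}{\Lambda(\tau)}\right)\to0.$$

## 4. Results and Discussion

Theorems 1 and 2 give the optimal learning curve in the limit (2):

$$\boxed{\;\epsilon_g\sim\frac1{\pi\sqrt{K\Lambda(\tau)}},\qquad \Lambda(\tau)=\langle\beta^2\rangle-\langle\beta\,(1+\tau M)^{-1}\beta\rangle.\;} \tag{17}$$

Since an on-line rule attains it, storing the examples brings no advantage at leading order.

We first take teachers of equal quality, as in ref. [2]. Then $M$ is a number, and

$$\pi^2K\epsilon_g^2\to\frac1{\beta^2}\left(1+\frac1{\tau M}\right).$$

For $R_B=1/\sqrt2$, numerical integration gives $M\approx0.48$, so the limit is about $1+2.08/\tau$. The Hebbian solution of ref. [2] gives $1+\pi/\tau$. For equal teachers, Hebbian learning thus has the best possible steady value and loses only in speed.

For unequal teachers its steady value is no longer optimal. Let $\bar R$ be the average of $R_{Bk}$, and let $\bar q$ be the average of $q_{kk'}$ over all pairs, including $k=k'$. The Hebbian solution of ref. [2] tends to $R_J=\bar R/\sqrt{\bar q}$. This corresponds to precision $\langle R_B\rangle^2/\langle1-R_B^2\rangle$.

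Perceptron learning cannot exceed that value even at its transient minimum. In ref. [2], its equations for $r_J/\bar R$ and for the average of $r_{BkJ}/\bar q$ are identical, and both start at zero. The average of $R_{BkJ}$ is at most $\sqrt{\bar q}$, so $R_J\le\bar R/\sqrt{\bar q}$.

A similar limitation applies to every nonnegative gain in eq. (7). If $g\ge0$, then $w=Tg$ is nonnegative and nonincreasing in $\beta$. Hence $\langle\beta w\rangle\le\langle\beta\rangle\langle w\rangle$, and eq. (11) gives

$$\Lambda_g(\tau)\le\langle\beta\rangle^2\qquad(g\ge0). \tag{18}$$

This bound is approached by concentrating $g$ near zero and taking $\tau$ large. It falls short of the informed observer by exactly the variance of $\beta$. It applies in particular to the likelihood gain $p'/v$, which treats disagreement among the teachers as fresh noise.

The optimal student closes this gap.

**Theorem 3.** *As $\tau\to\infty$, the following hold.*

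*(a) For every $\mu$, $\Lambda(\tau)\to\langle\beta^2\rangle$.*

*(b) If $\mu$ has finite support, then $D(\tau)\sim\langle\beta M^{-1}\beta\rangle/\tau$.*

*(c) Suppose that $\mu$ has a density bounded above and below by positive constants on $[\beta_-,\beta_+]$. Let $\epsilon_{\max}=\pi^{-1}\cot^{-1}\beta_-$ be the error of the worst teacher. Then $D(\tau)=\tau^{-\gamma+o(1)}$, where*

$$\gamma=\begin{cases}1,&\epsilon_{\max}\le1/4,\\[4pt]1-\dfrac{\mathcal F(2\pi\epsilon_{\max}-\pi/2)}{\mathcal F(\pi/2)},&\epsilon_{\max}>1/4,\end{cases} \tag{19}$$

*and*

$$\mathcal F(\varphi)=\int_0^\varphi\frac{d\theta}{\sqrt{1-\kappa^2\sin^2\theta}},\qquad \kappa=\frac{1+\beta_-^2}{1+2\beta_+^2-\beta_-^2}.$$

For (a) and (b), suppose that $T^*\psi=0$. Then $\langle\psi(\beta)e^{-\beta^2t}\rangle=0$ for all $t\ge0$, and uniqueness of the Laplace transform gives $\psi=0$. Thus $M$ is injective, and both claims follow by applying the spectral theorem to eq. (17). Part (c) is proved in Appendix A.

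For example, suppose that 90% of the teachers have $\beta=1$ and 10% have $\beta=10$. Their errors are 25% and about 3.2%, respectively. The limiting precisions are as follows.

| Student | Precision as $\tau\to\infty$ |
|---|---|
| Hebbian learning | 1.20 |
| Supremum over nonnegative gains | 3.61 |
| Optimal gain | 10.9 |
| Informed observer | 10.9 |

The optimal student's error is about one third of the Hebbian student's.

By eq. (18), $g_*$ must take negative values once $D(\tau)$ is smaller than the variance of $\beta$. The factor $S-p(u)$ always has the sign of the teacher's answer. Where $g_*(u)<0$, the student therefore moves *against* that answer. These contrary steps allow the effective weight to increase with the teacher's quality.

The student achieves this without finding the good teachers. Appendix B shows that, at every fixed $\tau$, any unit vector $\boldsymbol z$ computed from the examples satisfies

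$$\max_k|\boldsymbol z\cdot\boldsymbol\xi_k|\to0\quad\text{in probability}. \tag{20}$$

No procedure recovers even a nonvanishing part of any one teacher's deviation. In particular, eq. (17) cannot be reached by first learning the components of the mixture.

Equation (19) gives the cost of anonymity in examples. Coming within a factor $1+\delta$ of the informed observer's error requires $\tau=\delta^{-1/\gamma+o(1)}$ as $\delta\to0$. When the best teachers are nearly perfect, that is, as $\beta_+\to\infty$, the exponent tends to

$$\gamma=\min(1,\;2-4\epsilon_{\max}).$$

The transition has an analytic origin. Effective weights are analytic in $\beta^2$ on the half-plane $\operatorname{Re}\beta^2>(\beta_-^2-1)/2$. The proper weight $\sqrt{\beta^2}$ has a branch point at zero. This point enters the half-plane exactly when the worst teacher's error exceeds $1/4$.

## 5. Conclusion

We have obtained the optimal generalization error of a student that learns from many anonymous ensemble teachers with Gaussian deviations. A single on-line perceptron attains it, and no batch procedure improves on it. With enough examples per teacher, the student approaches a fully informed observer, although it cannot identify any individual teacher. For unequal teachers, this requires a gain that takes negative values. When the qualities fill an interval, the exponent of convergence is one up to a worst-teacher error of $1/4$ and is smaller beyond it.

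## Appendix A: Exponent of the learning curve

We prove Theorem 3(c). The upper bound uses Walsh's method of rational interpolation at points distributed according to an equilibrium measure [18]. The lower bound uses the fixed sign of the jump of a square root across its cut. In this appendix, $o(1)$ refers to $\tau\to\infty$, and constants do not depend on $\tau$.

*Reduction to a half-plane.* Put

$$s_0=\frac{1-\beta_-^2}2,\qquad s_1=\beta_-^2+s_0,\qquad s_2=\beta_+^2+s_0,\qquad I=[s_1,s_2].$$

We use the variable $s=\beta^2+s_0$, so that the target is $\beta(s)=\sqrt{s-s_0}$.

The minimizer $g_*$ is even, so we consider only even gains. With $t=u^2/2$,

$$Tg=F(s):=\int_0^\infty G(t)e^{-st}\,dt,\qquad G(t)=\frac{g(\sqrt{2t})\,e^{-s_1t}}{\pi\sqrt{2t}}.$$

The assumption on the density gives $v(u)\asymp(1+t)^{-3/2}e^{-\beta_-^2t}$. Hence

$$\|g\|^2\asymp\|F\|_*^2:=\int_0^\infty G(t)^2\frac{t^{1/2}}{(1+t)^{3/2}}\,dt,$$

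and

$$D(\tau)\asymp\min_F\left\{\|\beta-F\|_{L^2(I)}^2+\|F\|_*^2/\tau\right\}.$$

We need two properties of this norm. By Cauchy–Schwarz, $|F|\le C\|F\|_*$ on each compact subset of $\operatorname{Re}s>0$. By Plancherel's theorem, any real rational $F$ that vanishes at infinity and has its poles in $\operatorname{Re}s<0$ is admissible, with $\|F\|_*^2\le\int_{\mathbb R}|F(iy)|^2dy$.

*Harmonic measure.* Let $\omega$ be the bounded harmonic function on $\{\operatorname{Re}s>0\}\setminus I$ that equals 0 on $I$ and 1 on the imaginary axis. This domain is conformally an annulus. For $0<\theta<1$, the level set $\Gamma_\theta=\{\omega=\theta\}$ is therefore an analytic Jordan curve surrounding $I$.

The Schwarz–Christoffel integral $\int_0^s[(s_1^2-z^2)(s_2^2-z^2)]^{-1/2}dz$ maps the first quadrant onto a rectangle. It sends the imaginary half-axis and $I$ to opposite sides. Since $s_1/s_2=\kappa$, reflection in the real axis gives

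$$\omega(s)=1-\frac{\mathcal F(\sin^{-1}(s/s_1))}{\mathcal F(\pi/2)}\qquad(0\le s\le s_1).$$

We also have $s_0/s_1=\sin(2\pi\epsilon_{\max}-\pi/2)$. Thus $\gamma=\omega(s_0)$ if $s_0>0$, and $\gamma=1$ otherwise. In both cases, $\beta(s)$ is analytic on and inside $\Gamma_\theta$ for every $\theta<\gamma$.

The function $1-\omega$ is superharmonic in the half-plane, harmonic off $I$, and zero on the boundary. By the Riesz decomposition theorem [19], it is the Green potential of a finite positive measure $\nu$ on $I$:

$$1-\omega(s)=\int_I\log\left|\frac{s+b}{s-b}\right|d\nu(b).$$

For each $\tau$, choose finitely many points $b_j\in I$ such that $(2/\log\tau)\sum_j\delta_{b_j}\to\nu$ weakly. Put $Q(s)=\prod_j(s-b_j)/(s+b_j)$. Then

$$|Q(s)|=\tau^{-(1-\omega(s))/2+o(1)} \tag{A.1}$$

locally uniformly in the half-plane off $I$. The maximum principle, applied inside $\Gamma_\theta$ with $\theta\downarrow0$, gives $\max_I|Q|\le\tau^{-1/2+o(1)}$.

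*Upper bound.* Fix $\theta<\gamma$ and set

$$F(s)=\frac1{2\pi i}\oint_{\Gamma_\theta}\frac{Q(z)-Q(s)}{(z-s)Q(z)}\,\beta(z)\,dz.$$

This is a real rational function that vanishes at infinity and has poles only at the points $-b_j$. On the imaginary axis $|Q|=1$, so eq. (A.1) gives $|F(iy)|\le\tau^{(1-\theta)/2+o(1)}/(1+|y|)$. Hence $\|F\|_*^2/\tau\le\tau^{-\theta+o(1)}$.

For $s\in I$, Cauchy's formula gives

$$|\beta(s)-F(s)|=\left|\frac{Q(s)}{2\pi i}\oint_{\Gamma_\theta}\frac{\beta(z)\,dz}{(z-s)Q(z)}\right|\le\tau^{-\theta/2+o(1)}.$$

Letting $\theta\uparrow\gamma$ proves $D(\tau)\le\tau^{-\gamma+o(1)}$.

*Lower bound.* By eq. (4), $\tau D(\tau)$ is nondecreasing. Thus $X=\sqrt{\tau D(\tau)}$ is bounded away from zero for $\tau\ge1$. This settles the case $\gamma=1$.

Suppose that $\gamma<1$, and fix $0<\delta<\min(\gamma/2,1-\gamma)$. Let $F$ correspond to $g_*$, and put $\psi=\beta-F$. Then

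$$\|F\|_*\le CX,\qquad \|\psi\|_{L^2(I)}\le CX\tau^{-1/2}.$$

It follows that $|\psi|\le CX$ on and inside $\Gamma_{\gamma/2}$, so each derivative of $\psi$ is $O(X)$ on $I$. The Gagliardo–Nirenberg inequality

$$\max_I|\psi|\le C_j\|\psi\|_{L^2(I)}^{1-1/(2j)}\|\psi\|_{H^j(I)}^{1/(2j)}$$

holds for every $j\ge1$. It gives $\max_I|\psi|\le X\tau^{-1/2+o(1)}$. Applying the maximum principle to $\log|\psi|$ between $I$ and $\Gamma_{\gamma/2}$, we obtain

$$\max_{\Gamma_\delta}|\psi|\le X\tau^{-1/2+\delta/\gamma+o(1)}.$$

Consider the linear functional

$$\mathcal L(\psi)=\frac1{2\pi i}\oint_{\Gamma_\delta}\frac{\psi(z)}{Q(z)}\,dz.$$

The last estimate and eq. (A.1) give $|\mathcal L(\psi)|\le X\tau^{\delta/\gamma+o(1)}$. Moving the contour to $\Gamma_{1-\delta}$ gives $|\mathcal L(F)|\le X\tau^{\delta/2+o(1)}$. Therefore

$$|\mathcal L(\beta)|\le X\tau^{\delta/\gamma+o(1)}. \tag{A.2}$$

We can also evaluate $\mathcal L(\beta)$ by moving its contour to $\Gamma_{1-\delta}$. This curve crosses the cut of $\beta$ at a point $s'\in(0,s_0)$. The curve contributes at most $\tau^{\delta/2+o(1)}$. The two sides of the cut contribute, up to sign,

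$$\frac1\pi\int_{s'}^{s_0}\frac{\sqrt{s_0-s}}{Q(s)}\,ds.$$

The function $Q$ has constant sign on $(0,s_1)$, so there is no cancellation. By eq. (A.1), this integral has modulus $\tau^{(1-\gamma)/2+o(1)}$, which dominates the contribution of the curve.

Comparison with eq. (A.2) gives $X\ge\tau^{(1-\gamma)/2-\delta/\gamma-o(1)}$. Letting $\delta\downarrow0$ proves $D(\tau)\ge\tau^{-\gamma-o(1)}$. ∎

## Appendix B: Overlaps with individual teachers

We prove eq. (20). Fix $\delta>0$, and let $\mathbb P_k$ be the law in which teacher $k$ answers by tossing a fair coin. Under $\mathbb P_k$ the examples are independent of $\boldsymbol\xi_k$, so

$$\mathbb P_k(|\boldsymbol z\cdot\boldsymbol\xi_k|>\delta)\le2e^{-N\delta^2/2}.$$

Given the teachers and an input, let $\rho$ and $\rho_k$ be the probabilities of the answer 1 under $\mathbb P$ and $\mathbb P_k$. They differ by $1/(2K)$. Moreover, $\rho_k\ge\max(\rho/2,1/(2K))$, and the same holds for their complements. Hence

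$$\frac{(\rho-\rho_k)^2}{\rho_k(1-\rho_k)}\le\frac1K\min\left(1,\frac1{K\rho(1-\rho)}\right).$$

Let $\Omega$ be the mean of the last minimum over the input. It is a function of the teachers and does not depend on $k$. Since $\rho-p(y)\to0$ in probability and $0<p(y)<1$, we have $\mathbb E\,\Omega\to0$.

Given the teachers, the second moment of $d\mathbb P/d\mathbb P_k$ under $\mathbb P_k$ is at most $(1+\Omega/K)^n$. Cauchy–Schwarz therefore gives

$$\mathbb P\left(|\boldsymbol z\cdot\boldsymbol\xi_k|>\delta,\ \Omega\le\frac{\delta^2}{4\tau}\right)\le Ce^{-N\delta^2/8}.$$

Summing over the $K\le N$ teachers and using $\mathbb P(\Omega>\delta^2/(4\tau))\to0$ proves eq. (20). ∎

## References

1. S. Miyoshi and M. Okada: J. Phys. Soc. Jpn. **75** (2006) 044002.
2. H. Utsumi, S. Miyoshi and M. Okada: *Statistical Mechanics of Nonlinear On-line Learning for Ensemble Teachers*, arXiv:0705.2318.
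3. T. Hirama and K. Hukushima: *On-line Learning of an Unlearnable True Teacher through Mobile Ensemble Teachers*, arXiv:0805.1480.
4. O. Kinouchi and N. Caticha: J. Phys. A **25** (1992) 6243.
5. M. Biehl, P. Riegler and M. Stechert: Phys. Rev. E **52** (1995) R4624.
6. M. Opper: Phys. Rev. Lett. **77** (1996) 4671.
7. J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová: Proc. Natl. Acad. Sci. USA **116** (2019) 5451.
8. B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris and L. Zdeborová: *The committee machine: Computational to statistical gaps in learning a two-layers neural network*, arXiv:1806.05451.
9. A. P. Dawid and A. M. Skene: Appl. Stat. **28** (1979) 20.
10. C. Cheng, H. Asi and J. Duchi: *How many labelers do you have? A closer look at gold-standard labels*, arXiv:2206.12041.
11. Y. Sun, S. Ioannidis and A. Montanari: *Learning Mixtures of Linear Classifiers*, arXiv:1311.2547.
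12. I. Diakonikolas, D. M. Kane and Y. Sun: *SQ Lower Bounds for Learning Mixtures of Linear Classifiers*, arXiv:2310.11876.
13. S. Compton and G. Valiant: *Near-Optimal Mean Estimation with Unknown, Heteroskedastic Variances*, arXiv:2312.02417.
14. Y. Han, A. Shetty and J. Shkrob: *An Empirical Bayes Perspective on Heteroskedastic Mean Estimation*, arXiv:2603.13499.
15. R. Vershynin: *High-Dimensional Probability* (Cambridge University Press, 2018).
16. C. Stein: Proc. Third Berkeley Symp. Math. Stat. Probab. **1** (1956) 187.
17. A. W. van der Vaart and J. A. Wellner: *Weak Convergence and Empirical Processes* (Springer, 1996).
18. J. L. Walsh: *Interpolation and Approximation by Rational Functions in the Complex Domain*, 5th ed. (American Mathematical Society, 1969).
19. T. Ransford: *Potential Theory in the Complex Plane* (Cambridge University Press, 1995).
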